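# Optimal Dynamic Regret for Unconstrained Online Learning with Unbounded Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online convex optimization on $\mathbb R^d$ with subgradients that may grow as $\|\nabla f_t(w)\|\le G+L\|w\|$. For comparators of norm at most $M$ and path length at most $P$, we show that the minimax regret is
$$\Theta\Big(\min\Big\{GMT,\ \sqrt{G(G+LM)(M^2+MP)\,T}\Big\}\Big).$$
This replaces the factor $G+LM$ in the best known bounds (Jacobsen and Cutkosky, 2023) by $\sqrt{G(G+LM)}$, which is an improvement even for static regret. Our algorithm uses one subgradient, $O(d\log T)$ arithmetic operations and one scalar search per round. Without knowing $G$, $L$, $M$, $P$ or $T$, it attains the same leading term up to a logarithm of $M$, and it extends to polynomial growth of unknown degree. In the linearized version of the problem, we prove that adaptive $\sqrt{PT}$ regret is impossible and determine the trade-off that replaces it.

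## 1 Introduction

In online convex optimization, a learner picks $w_t\in\mathbb R^d$ on round $t$, pays $f_t(w_t)$ for a convex function $f_t:\mathbb R^d\to\mathbb R$, and observes a subgradient $g_t\in\partial f_t(w_t)$. Its *dynamic regret* (Zinkevich, 2003) against a sequence $u_{1:T}$ is
$$\mathrm{Reg}_T(u_{1:T})=\sum_{t=1}^T f_t(w_t)-\sum_{t=1}^T f_t(u_t).$$
Throughout, $M$ is an upper bound on $\max_t\|u_t\|$, and $P$ is an upper bound on the path length $\sum_{t\ge2}\|u_t-u_{t-1}\|$. Static regret is the case $P=0$.

### 1.1 Unbounded Losses

For $G$-Lipschitz losses, the optimal dynamic regret is of order $G\sqrt{(M^2+MP)T}$ (Zhang et al., 2018). Up to logarithms, it can be attained without knowing $M$ or $P$ (Jacobsen and Cutkosky, 2022). On $\mathbb R^d$, however, even the square loss is not Lipschitz.

We say that a loss has *growth $(G,L,\nu)$* if
$$\|g\|\le G+L\|w\|^\nu\qquad\text{for all } w \text{ and all } g\in\partial f(w). \tag{1}$$
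For $\nu=1$, such a loss is called *$(G,L)$-quadratically bounded* (Telgarsky, 2022). This class contains the Lipschitz losses, the smooth losses, and their sums.

Jacobsen and Cutkosky (2023) introduced the adversarial problem for this class. Given $G$ and $L$, they obtained static regret $\tilde O((G+LM)M\sqrt T)$. They proved this optimal in the *linearized game*, where the loss is $\langle g_t,\cdot\rangle$ and the only restriction is $\|g_t\|\le G+L\|w_t\|$.

For convex losses, they also obtained dynamic regret $\tilde O((G+LM)\sqrt{(M^2+MP)T})$, which is tight when $LM=O(G)$. That algorithm aggregates $\tilde O(T)$ base learners and queries the loss at each of their iterates. Their work leaves open whether an efficient first-order method can match it, and whether the same guarantee is available in the linearized game.

### 1.2 Parameter-Free Online Learning

A separate line of work adapts to both the comparator norm and the gradient scale (Cutkosky, 2019; Mhammedi and Koolen, 2020; Cutkosky and Mhammedi, 2024; Grand-Clément et al., 2026). Some additive penalty for this is unavoidable (Cutkosky and Boahen, 2017). These guarantees involve $\max_t\|g_t\|$. Under (1), that quantity depends on the learner's own iterates and can make the bounds vacuous.

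Our starting point is the work of Zhao et al. (2026) on gradient-variation regret for Lipschitz, smooth losses. We use two of its ideas.

- Following Yan et al. (2024), it keeps the *negative Bregman divergence* that linearization normally discards. Smoothness then lets this term cancel gradients taken at the learner's iterates.
- It introduces *virtual clipping*. The learner receives the true gradients, clipping happens only in the proof, and a second regularizer absorbs the remainder.

Our losses are neither Lipschitz nor smooth, so neither argument applies as it stands. We ask:

> *What is the optimal dynamic regret for unbounded losses, and can an efficient first-order algorithm attain it without knowing how the losses grow?*

### 1.3 Our Contributions

We determine the optimal rate and give such an algorithm. Table 1 compares the results.

**Table 1.** Leading terms for $(G,L)$-quadratically bounded convex losses, omitting logarithms. "JC23" is Jacobsen and Cutkosky (2023). The lower bound applies whenever it is below the trivial bound $GMT$.

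| Setting | Reference | Leading term | Needs $G,L$ | Queries per round |
|---|---|---|---|---|
| Static | JC23 | $(G+LM)\,M\sqrt T$ | yes | 1 |
| Static | **Corollary 6** | $\sqrt{G(G+LM)}\,M\sqrt T$ | no | 1 |
| Dynamic | JC23 | $(G+LM)\sqrt{(M^2+MP)T}$ | yes | $\tilde O(T)$ |
| Dynamic | **Corollary 6** | $\sqrt{G(G+LM)(M^2+MP)T}$ | no | 1 |
| Lower bound | **Theorem 7** | $\sqrt{G(G+LM)(M^2+MP)T}$ | may be given | any |

**A reduction without smoothness.** Convexity alone makes the negative Bregman term large whenever the observed gradient exceeds the gradients near the comparator. This lets us clip, in the analysis, at a level that depends on the comparator. Shrinking the comparator toward the origin releases a second negative term, which gives the improved rate.

**An efficient fully-adaptive algorithm.** Our main bound (Theorem 5) holds for arbitrary convex losses. Its leading term depends only on the losses within distance $O(M)$ of the origin. Growth outside that ball enters through an additive term, which for polynomial growth is polylogarithmic in $T$.

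**Lower bounds.** We find the minimax regret for every $\nu\ge1$, up to constants depending only on $\nu$. In the linearized game, no algorithm guarantees $\mathrm{poly}(M)\sqrt{(1+P)T}\,\mathrm{polylog}(T)$, even when $G$ and $L$ are known. There, optimal static regret forces *linear* dynamic regret at $P=\tilde O(\sqrt T)$. At the same path length, convex losses admit regret $\tilde O(T^{3/4})$.

**Notations.** Norms are Euclidean and $x_+=\max\{x,0\}$. Our algorithm has inputs $\epsilon,\gamma>0$, and we always take $M\ge\epsilon$. Define
$$\Lambda=1+\ln\Big(1+\frac M\epsilon\Big),\qquad J=2+\log_2\Big(1+\frac PM\Big),$$
$$B=\sqrt{M^2\Lambda+MP},\qquad \rho=25M(\Lambda+J^2).$$
Path lengths never exceed $2MT$, so one may take $\rho=O(M(\Lambda+\log^2(2T)))$.

We write $\bar g=\max_{t\le T}\|g_t\|$. The *envelope* $\Gamma(r)$ is the largest norm of a subgradient of any $f_t$, $t\le T$, at a point of norm at most $r$.

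A *penalty* is a differentiable $\psi:[0,\infty)\to[0,\infty)$ with $\psi(0)=\psi'(0)=0$, such that $\psi'$ is convex and strictly increasing. Its conjugate is $\psi^*(x)=\sup_{r\ge0}\{xr-\psi(r)\}$.

**Organization.** Section 2 gives the reduction, Section 3 the algorithm, and Section 4 the lower bounds. Section 5 concludes. The appendices contain the proofs.

## 2 Warm Up: Negative Bregman Terms without Smoothness

### 2.1 Shrinking the Comparator

Define
$$D_t(v)=f_t(v)-f_t(w_t)-\langle g_t,v-w_t\rangle\ge0,\qquad \Delta=\sum_{t=1}^T\big(f_t(0)-f_t(u_t)\big).$$
The quantity $\Delta$ is the comparator's gain over the origin. If subgradients at the origin have norm at most $G$, convexity gives $\Delta\le GMT$, however fast the losses grow.

We have $f_t(w_t)-f_t(v)=\langle g_t,w_t-v\rangle-D_t(v)$. Taking $v=u_t$ with weight $1-\theta$ and $v=0$ with weight $\theta$ gives
$$\mathrm{Reg}_T(u_{1:T})=\sum_t\langle g_t,w_t-(1-\theta)u_t\rangle+\theta\Delta-\theta\sum_tD_t(0)-(1-\theta)\sum_tD_t(u_t). \tag{2}$$
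Both negative terms control the observed gradients.

**Lemma 1.** *For every $v\in\mathbb R^d$ and $r\ge0$,*
$$D_t(v)\ \ge\ r\|g_t\|-\sup_{\|e\|\le r}\big(f_t(v+e)-f_t(v)\big)\ \ge\ r\big(\|g_t\|-\Gamma(\|v\|+r)\big).$$

This is a form of the Fenchel–Young inequality. Goujaud et al. (2022, Theorem 2.6) use the corresponding inequality at the minimizer of a single function with a quadratic upper bound.

For quadratically bounded losses, Lemma 1 gives $\|g_t\|\le G+\sqrt{2LD_t(0)}$. Suppose for a moment that the linear regret in (2) were at most $B(\sum_t\|g_t\|^2)^{1/2}$. With $X=\sum_tD_t(0)$, we would get
$$\mathrm{Reg}_T(u_{1:T})\le BG\sqrt T+B\sqrt{2LX}-\theta X+\theta\Delta\le BG\sqrt T+\frac{LB^2}{2\theta}+\theta GMT.$$
Balancing the last two terms gives $B\sqrt{2GLMT}$, the rate we seek. The parameter $\theta$ occurs only in the analysis.

### 2.2 A Black-Box Reduction

The linear guarantee just assumed is unattainable without a known gradient bound. The following one is attainable, and it also handles faster growth.

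We say that a learner satisfies the *split bound* with parameters $(\epsilon,\gamma,\psi)$ if
$$\sum_{t=1}^T\langle g_t,w_t-v_t\rangle\le 40B\sqrt{\sum_{t\notin\mathcal O}\|g_t\|^2}+7M\sum_{t\in\mathcal O}\|g_t\|+\rho(\bar g+\gamma)+\psi(M)+\psi^*\big((\bar g-\gamma)_+\big). \tag{3}$$
This must hold for every sequence $g_{1:T}$, all $M\ge\epsilon$ and $P\ge0$, every $v_{1:T}$ with norms at most $M$ and path length at most $P$, and *every* set of rounds $\mathcal O$.

We call the rounds in $\mathcal O$ outliers. Their coefficient $7M$ does not depend on $P$. This allows Lemma 1 to cancel them with a radius $r=O(M)$.

**Theorem 2 (Linear-to-Unbounded Reduction).** *Suppose a learner satisfies the split bound. Let $f_1,\dots,f_T:\mathbb R^d\to\mathbb R$ be convex, and let $G,L\ge0$ satisfy $\Gamma(r)\le G+Lr$ for $0\le r\le57M$. Then*
$$\mathrm{Reg}_T(u_{1:T})\le 80B\Big(G\sqrt T+\sqrt{L\Delta_+}\Big)+4800L\epsilon^2+\mathcal E, \tag{4}$$
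*where $\Delta\le GMT$ and*
$$\mathcal E=\gamma\rho+\psi(M)+\sup_{r\ge0}\Big\{(\rho+r)\,\Gamma(5\rho+5r)-\gamma r-\psi(r)\Big\}.$$

The right side of (4) does not involve the learner's iterates. The term $\mathcal E$ is finite when $\psi$ grows sufficiently faster than the losses.

## 3 A Fully-Adaptive Algorithm for Unbounded Losses

It remains to achieve (3). As in Cutkosky and Orabona (2018) and Zhao et al. (2026), we play $w_t=y_tx_t$. One learner chooses the magnitude $y_t\ge0$, and another chooses the direction $x_t$ in the unit ball.

### 3.1 Learning the Magnitude via Virtual Clipping

We use a variant of the parameter-free regularizer of Jacobsen and Cutkosky (2022):
$$\varphi(y;h,V)=2\int_0^y\min_{0<\eta\le1/h}\Big[\frac{\ell(x)}{\eta}+\eta V\Big]dx,\qquad \ell(x)=1+\ln\Big(1+\frac x\epsilon\Big).$$
Zhao et al. (2026) add a quadratic to such a regularizer. We allow any penalty $\psi$, since it must outgrow the unknown losses.

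> **Algorithm 1 (Magnitude).** Input: $\epsilon,\gamma,\psi$. On round $t$:
> 1. Set $h_t=\max\{\gamma,|z_1|,\dots,|z_{t-1}|\}$ and $V_t=h_t^2+\sum_{s<t}z_s^2$.
> 2. Output $y_t=\arg\min_{y\ge0}\big\{y\sum_{s<t}z_s+\varphi(y;h_t,V_t)+\psi(y)\big\}$.
> 3. Receive $z_t\in\mathbb R$.

**Proposition 3.** *Let $\bar z=\max_{t\le T}|z_t|$. Algorithm 1 guarantees*
$$\sum_tz_t(y_t-M)\le\big(2\epsilon+4M\sqrt\Lambda\big)\sqrt{\sum_tz_t^2}+6M\Lambda\max\{\gamma,\bar z\}+\psi(M)+\psi^*\big((\bar z-\gamma)_+\big).$$
*The bound still holds if each $y_t$ is computed only to accuracy $\epsilon/(2t)$.*

**Computational efficiency.** The derivative of the objective in step 2 is explicit and increasing. Doubling and bisection reach the required accuracy in $O(\log(2+ty_t/\epsilon))$ scalar evaluations.

### 3.2 Learning the Direction with Virtual Outliers

On the unit ball, regret $O(\sqrt{(1+p)\sum_t\|g_t\|^2})$ against path length $p$ is known (Gokcesu and Kozat, 2019). That bound multiplies every gradient by $\sqrt{1+p}$, and we must avoid this factor on the outliers. Aggarwal (2026) handles a related difficulty for heavy-tailed noise by restarting.

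We instead tune gradient descent by its accumulated stability terms, as in AdaHedge and AdaFTRL (de Rooij et al., 2014; Orabona and Pál, 2018). For $K\ge1$, the procedure $\mathrm{GD}(K)$ starts from $x=0$ and $\lambda=0$, and updates by
$$x_{t+1}\in\arg\min_{\|x\|\le1}\Big\{\langle g_t,x\rangle+\frac{\lambda_t}2\|x-x_t\|^2\Big\},$$
$$\delta_t=\langle g_t,x_t-x_{t+1}\rangle-\frac{\lambda_t}2\|x_{t+1}-x_t\|^2,\qquad \lambda_{t+1}=\lambda_t+\frac{\delta_t}K.$$
Each update has a closed form. We combine copies with different $K$ through a chain of two-way mixtures, an arrangement also used by Kapralov and Panigrahy (2011).

> **Algorithm 2 (Direction).** Level $i\ge0$ is created on round $2^i$. It holds a *tracker* $\mathrm{GD}(2^i)$ in $\mathbb R^d$ with output $e_{t,i}$, and a *mixer* $\mathrm{GD}(1)$ on $[-1,1]$ with output $q_{t,i}$. On round $t$, with $n=\lfloor\log_2t\rfloor$:
> 1. Set $x_{t,n+1}=0$. For $i=n,\dots,0$, set $x_{t,i}=\frac{1+q_{t,i}}2e_{t,i}+\frac{1-q_{t,i}}2x_{t,i+1}$.
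> 2. Output $x_t=x_{t,0}$ and receive $g_t$.
> 3. Send $g_t$ to each tracker. Send $a_{t,i}=\frac12\langle g_t,e_{t,i}-x_{t,i+1}\rangle$ to mixer $i$.

**Proposition 4.** *For every $v_{1:T}$ in the unit ball with path length at most $p$, and every set of rounds $\mathcal O$, Algorithm 2 guarantees*
$$\sum_t\langle g_t,x_t-v_t\rangle\le13\sqrt{(1+p)\sum_{t\notin\mathcal O}\|g_t\|^2}+6\sum_{t\in\mathcal O}\|g_t\|+7\big(2+\log_2(1+p)\big)\sqrt{\sum_t\|g_t\|^2}.$$

### 3.3 The Regret Guarantee

> **Algorithm 3.** Input: $\epsilon,\gamma,\psi$. On round $t$:
> 1. Get $y_t$ from Algorithm 1 and $x_t$ from Algorithm 2.
> 2. Play $w_t=y_tx_t$ and observe $g_t$.
> 3. Send $z_t=\langle g_t,x_t\rangle$ to Algorithm 1 and $g_t$ to Algorithm 2.

**Theorem 5.** *Algorithm 3 satisfies the split bound (3), and hence (4), for every $T$. Round $t$ uses one subgradient, $O(d\log(2t))$ arithmetic operations and one scalar search.*

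**Corollary 6.** *If the losses have growth $(G,L,\nu)$ with $G,L>0$ and $\nu\ge1$, then Algorithm 3 guarantees*
$$\mathrm{Reg}_T(u_{1:T})\le O_\nu\Big(\sqrt{G(G+LM^\nu)(M^2\Lambda+MP)T}+(G+\gamma)\rho+L\rho^{\nu+1}+A\Big)$$
*in each of the following cases.*

- *(a) Known growth. With $\gamma=G$ and $\psi(y)=10^\nu Ly^{\nu+1}$, we have $A=0$.*
- *(b) Unknown $G$ and $L$, with $\nu=1$. With $\psi(y)=y^3$, we have $A=M^3+G^{3/2}+L^3$.*
- *(c) Unknown $G$, $L$ and $\nu$. With $\psi(y)=e^y-1-y$, we have $A=e^M+C(G,L,\nu)$ for a finite constant $C(G,L,\nu)$.*

In cases (b) and (c), one can simply set $\epsilon=\gamma=1$. The price $A$ for not knowing the growth is independent of $T$ and $P$.

**Remark 1 (Smooth and time-varying losses).** Suppose $f_t(u_t+e)\le f_t(u_t)+H_t\|e\|+\frac L2\|e\|^2$ for all $e$. The same algorithm then satisfies
$$\mathrm{Reg}_T(u_{1:T})\le40B\sqrt{\textstyle\sum_tH_t^2}+1100LB^2+\mathcal E.$$
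For $(G_t,L_t)$-quadratically bounded losses with $L_t\le L$, one may take $H_t=G_t+L_t\|u_t\|$. For $L_t$-smooth losses with $L_t\le L$, one may take $H_t^2=\|\nabla f_t(u_t)\|^2\le2L_t(f_t(u_t)-\inf f_t)$. Thus one gradient per round also suffices for a small-loss bound of the kind proved by Jacobsen and Cutkosky (2023).

**Remark 2 (Constraints).** All the upper bounds hold when plays and comparators must lie in a closed convex set containing $0$. This costs one projection per round. The losses and their growth must still be defined on all of $\mathbb R^d$.

## 4 Lower Bounds

### 4.1 The Minimax Rate

Let $\mathcal R$ be the minimax expected regret over convex losses of growth $(G,L,\nu)$ and comparators with bounds $M$ and $P$. The learner may randomize and knows all these parameters.

**Theorem 7.** *For all $d,T\ge1$, $G,L,M>0$, $P\ge0$ and $\nu\ge1$,*
$$\mathcal R=\Theta_\nu\Big(\min\Big\{GMT,\ \sqrt{G(G+LM^\nu)(M^2+MP)T}\Big\}\Big).$$
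*The upper bound uses one subgradient per round. The lower bound holds even if each $f_t$ is revealed in full after round $t$.*

The hard instance explains the geometric mean. A convex loss can decrease away from the origin only at rate $G$, although it can increase at a rate $H$ of order $G+LM^\nu$. For the two slopes to balance in expectation, the steep one must occur with probability about $G/H$. The resulting variance is of order $GH$.

### 4.2 The Linearized Game

Now the adversary sees $w_t$ and chooses any $g_t$ with $\|g_t\|\le G+L\|w_t\|$. Regret is $\sum_t\langle g_t,w_t-u_t\rangle$, so the negative terms in (2) are absent.

**Theorem 8.** *Fix $G,L>0$ and $T$. Suppose a deterministic learner in the one-dimensional linearized game guarantees static regret at most $R(u)$ for every $u\ge0$. Let $M>0$ and let $1\le K\le T$ be an integer. Then there are a legal sequence $g_{1:T}$ and comparators $u_t\in\{0,M\}$, with path length at most $2MK$, such that*
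$$\sum_tg_t(w_t-u_t)\ \ge\ \sup_{u\ge0}\Big\{u\cdot\min\Big\{GT,\frac{LM\sqrt{KT}}{12}\Big\}-R(u)\Big\}.$$

The same proof applies to the expected regret of randomized learners with integrable plays. The theorem has two consequences.

First, take $G=L=1$ and suppose a learner guarantees $(1+M)^q\sqrt{(1+P)T}\,\mathrm{polylog}(T)$ for all $M$ and $P$, where $q\ge1$ is fixed. Apply Theorem 8 with $M=1$, $K=\lceil\sqrt T\rceil$ and $u=K^{1/(2q)}$. Then $R(u)=\tilde O(\sqrt{KT})$, so the forced regret is $\Omega(K^{1/(2q)}\sqrt{KT})$. For large $T$, this contradicts the guarantee.

Second, suppose $R(u)=a(M^2+u^2)$ and $LM\le G$. The forced regret is then at least
$$\frac{L^2T}{576\,a}\,M^2K-aM^2. \tag{5}$$
For $G=L=M=1$ and the optimal static coefficient $a=\tilde O(\sqrt T)$, this is $\Omega(T)$ for some $K=\tilde O(\sqrt T)$.

So a coefficient $a$ on $M^2$ forces a coefficient of order $L^2T/a$ on $MP$. This trade-off is attainable up to logarithms.

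**Proposition 9.** *Let $L\sqrt T\le a\le LT$ and $\lambda=a/T$. Run Algorithm 3 with $\gamma=G$ and $\psi(y)=4L^2y^2/\lambda$ on the vectors $g_t+\lambda w_t$. In the linearized game on $\mathbb R^d$, for all comparators,*
$$\sum_t\langle g_t,w_t-u_t\rangle\le\tilde O\Big(G\sqrt{(M^2+MP)T}+aM^2+\frac{L^2T}{a}MP\Big).$$

## 5 Conclusion

We determined the minimax static and dynamic regret for convex losses with growth of any degree $\nu\ge1$. An efficient first-order algorithm attains the leading term, up to a factor $\sqrt\Lambda$, without knowing the problem parameters. Theorem 8 shows that no analysis passing through the linearized game can give this guarantee.

We have not optimized the numerical constants, and we do not claim that the penalties $A$ for unknown growth are optimal. It also remains open whether one gradient per round suffices when the losses are defined only on an unbounded constraint set.

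## Appendix A: Proofs for Section 2

### A.1 Proof of Lemma 1

Choose $e$ with $\|e\|=r$ and $\langle g_t,e\rangle=r\|g_t\|$. Then
$$0\le D_t(v+e)=D_t(v)+f_t(v+e)-f_t(v)-r\|g_t\|,$$
which gives the first inequality. For the second, let $\|e\|\le r$ and $g\in\partial f_t(v+e)$. Then $f_t(v+e)-f_t(v)\le\langle g,e\rangle\le r\Gamma(\|v\|+r)$. ∎

### A.2 Proof of Theorem 2

Set $H=G+57LM$ and $\mathcal O=\{t:\|g_t\|>2H\}$. Let $t^*$ be a round with $\|g_{t^*}\|=\bar g$. We match each gradient-dependent part of (3) with a negative term in (2).

**Outliers.** Let $t\in\mathcal O$. Lemma 1 with $v=u_t$ and $r=56M$ gives $D_t(u_t)\ge56M(\|g_t\|-H)\ge28M\|g_t\|$. Hence
$$7M\sum_{t\in\mathcal O}\|g_t\|\le\frac14\sum_tD_t(u_t). \tag{6}$$

**The largest gradient.** Let $r\ge0$. Lemma 1 with radius $4(\rho+r)$, together with $M\le\rho$, gives
$$(\rho+r)\bar g\le\tfrac14D_{t^*}(u_{t^*})+(\rho+r)\Gamma(5\rho+5r).$$
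Subtract $\gamma r+\psi(r)$ and take the supremum over $r$. Since $\psi^*((\bar g-\gamma)_+)=\sup_{r\ge0}\{r(\bar g-\gamma)-\psi(r)\}$, we obtain
$$\rho(\bar g+\gamma)+\psi(M)+\psi^*\big((\bar g-\gamma)_+\big)\le\frac14\sum_tD_t(u_t)+\mathcal E. \tag{7}$$

**The remaining rounds.** We claim that $\|g_t\|\le2G+\sqrt{3LD_t(0)}$ for $t\notin\mathcal O$. This is clear if $\|g_t\|\le2G$.

Otherwise $L>0$, and $s=(\|g_t\|-2G)/(2L)$ lies in $(0,57M]$. Integrating along a segment gives $f_t(e)-f_t(0)\le Gs+Ls^2/2$ for $\|e\|\le s$. By Lemma 1,
$$D_t(0)\ge s(2G+2Ls)-Gs-\tfrac12Ls^2\ge\tfrac32Ls^2.$$
Thus $(\|g_t\|-2G)^2=4L^2s^2\le3LD_t(0)$, which proves the claim. With $X=\sum_tD_t(0)$, the triangle inequality in $\ell_2$ yields
$$\sqrt{\sum_{t\notin\mathcal O}\|g_t\|^2}\le2G\sqrt T+\sqrt{3LX}. \tag{8}$$

**Combining the bounds.** Let $0<\theta\le\frac12$. The sequence $v_t=(1-\theta)u_t$ obeys the same bounds $M$ and $P$. Insert (3) into (2) and apply (6)–(8). The terms $D_t(u_t)$ have total coefficient $\frac12-(1-\theta)\le0$, so
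$$\begin{aligned}\mathrm{Reg}_T(u_{1:T})&\le80BG\sqrt T+40B\sqrt{3LX}-\theta X+\theta\Delta+\mathcal E\\&\le80BG\sqrt T+\frac{1200LB^2}\theta+\theta\Delta+\mathcal E.\end{aligned} \tag{9}$$

There are three cases.

- If $L=0$, let $\theta\to0$.
- If $L>0$ and $\Delta\ge4800LB^2$, take $\theta=\sqrt{1200LB^2/\Delta}\le\frac12$. The two terms involving $\theta$ sum to at most $70B\sqrt{L\Delta}$.
- If $L>0$ and $\Delta<4800LB^2$, then $\Delta\le70B\sqrt{L\Delta_+}$. Apply (9) to the zero comparator, with $M=\epsilon$, $P=0$ and $\theta=\frac12$. For these values $B^2\le2\epsilon^2$, and none of $B$, $\rho$, $\mathcal E$ exceeds its original value. Therefore $\mathrm{Reg}_T(0)\le80BG\sqrt T+4800L\epsilon^2+\mathcal E$. Now use $\mathrm{Reg}_T(u_{1:T})=\mathrm{Reg}_T(0)+\Delta$.

Each case gives (4). ∎

## Appendix B: Proofs for Section 3

### B.1 Proof of Proposition 3

Write $\varphi_t=\varphi(\cdot;h_t,V_t)$, and let $\mathcal D_F(y',y)=F(y')-F(y)-F'(y)(y'-y)$. Let $F_t$ be the objective minimized on round $t$. Optimality gives
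$$F_1(y_1)=0,\qquad F_{T+1}(y_{T+1})\le F_{T+1}(M),\qquad F_t(y_{t+1})\ge F_t(y_t)+\mathcal D_{F_t}(y_{t+1},y_t).$$
Telescoping $F_t(y_t)-F_{t+1}(y_{t+1})$ therefore yields
$$\sum_tz_t(y_t-M)\le\varphi_{T+1}(M)+\psi(M)+\sum_t\Big[z_t(y_t-y_{t+1})-\mathcal D_{\varphi_t+\psi}(y_{t+1},y_t)-(\varphi_{t+1}-\varphi_t)(y_{t+1})\Big]. \tag{10}$$
Split $z_t=c_t+r_t$, where $c_t$ is $z_t$ clipped to $[-h_t,h_t]$. Then $|r_t|=h_{t+1}-h_t$.

**The remainder.** A convex function on $[0,\infty)$ that vanishes at $0$ is superadditive. Applied to $\psi'$, this gives $\mathcal D_\psi(y',y)\ge\psi(|y'-y|)$. Applied to $\psi^*$, it then gives
$$\sum_t\big[r_t(y_t-y_{t+1})-\mathcal D_\psi(y_{t+1},y_t)\big]\le\sum_t\psi^*(|r_t|)\le\psi^*\big((\bar z-\gamma)_+\big). \tag{11}$$

**The clipped part.** Fix $t$, and abbreviate $c=c_t$, $h=h_t$, $V=V_t$, $y=y_t$ and $y'=y_{t+1}$. The minimizer in the definition of $\varphi_t$ is $\eta(x)=\min\{1/h,\sqrt{\ell(x)/V}\}$. Put $m(x)=(x+\epsilon)\eta(x)$. This function is increasing, and differentiation gives $\varphi_t''=2/m$. If $I$ is the interval between $y$ and $y'$, Taylor's formula gives
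$$c(y-y')-\mathcal D_{\varphi_t}(y',y)\le\int_I\Big(|c|-\frac{2|x-y'|}{m(x)}\Big)dx.$$

Let $\bar x=2y'+\epsilon$. For $x\ge\bar x$, we have $2(x-y')\ge x+\epsilon$, so the integrand is at most $|c|-h\le0$. For $x\le\bar x$, we have $m(x)\le m(\bar x)$. Since $I$ lies on one side of $y'$, the integral is at most $c^2m(\bar x)/4$.

Moreover, $\ell(\bar x)=\ell(y')+\ln2\le\frac{16}9\ell(y')$, so $m(\bar x)\le\frac83m(y')$. Thus
$$c(y-y')-\mathcal D_{\varphi_t}(y',y)\le\tfrac23c^2m(y'). \tag{12}$$

Next, $\varphi$ is nondecreasing in $h$ and $V$, and $V_{t+1}\ge V+c^2$. Hence $\varphi_{t+1}\ge\varphi(\cdot;h,V+c^2)$. Let $\eta^+(x)$ be the minimizer for the parameters $(h,V+c^2)$. It is feasible for $(h,V)$, so the two minima differ by at least $c^2\eta^+(x)$. Also $\eta^+\ge\eta/\sqrt2$, because $c^2\le V$. Finally, $m'\le\eta\,(1+\frac1{2\ell})\le\frac32\eta$ almost everywhere. These facts give
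$$(\varphi_{t+1}-\varphi_t)(y')\ge\sqrt2\,c^2\int_0^{y'}\eta(x)\,dx\ge\tfrac23c^2\big(m(y')-m(0)\big). \tag{13}$$

By (12) and (13), the clipped part of round $t$ contributes at most $\frac23c_t^2m(0)=\frac23\epsilon c_t^2/\sqrt{V_t}$ to (10). Since $V_t\ge\sum_{s\le t}c_s^2$, these contributions sum to at most $\frac43\epsilon\sqrt{\sum_tz_t^2}$.

**The comparator term.** On $[0,M]$ we have $\ell\le\Lambda$. Hence
$$\varphi_{T+1}(M)\le2M\Big(2\sqrt{\Lambda V_{T+1}}+\Lambda h_{T+1}\Big)\le4M\sqrt{\Lambda\sum_tz_t^2}+6M\Lambda h_{T+1}.$$
Together with (10) and (11), this proves the claim for exact minimizers, with $\frac43\epsilon$ in place of $2\epsilon$.

The argument holds for every sequence $z_{1:T}$, and each exact minimizer depends only on that sequence. Errors of size $\epsilon/(2t)$ therefore add at most $\sum_t|z_t|\epsilon/(2t)\le\frac23\epsilon\sqrt{\sum_tz_t^2}$, by Cauchy–Schwarz. ∎

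### B.2 Proof of Proposition 4

Write $S=\sum_t\|g_t\|^2$ and $S_{\rm in}=\sum_{t\notin\mathcal O}\|g_t\|^2$. Let $i=\lceil\log_2(1+p)\rceil$, so that $1+p\le2^i<2(1+p)$.

All points lie in the unit ball. By Cauchy–Schwarz, the rounds $t<2^i$ contribute at most
$$2\sum_{t<2^i}\|g_t\|\le2\sqrt{2(1+p)S_{\rm in}}+2\sum_{t\in\mathcal O,\,t<2^i}\|g_t\|.$$

On rounds $t\ge2^i$, the levels $0,\dots,i$ all exist, and
$$\langle g_t,x_t-v_t\rangle=\sum_{j<i}a_{t,j}(q_{t,j}+1)+a_{t,i}(q_{t,i}-1)+\langle g_t,e_{t,i}-v_t\rangle.$$
Summed over these rounds, the first $i+1$ terms are regrets of mixers against the constants $\pm1$. We have $|a_{t,j}|\le\|g_t\|$. By Lemma 10 (Appendix D), with $K=1$, zero path length and no outliers, each is at most $3\sqrt{5S}\le7\sqrt S$.

For the tracker, $K=2^i$ and $2+2p+K\le3K$. Lemma 10 bounds its regret by
$$3\sqrt{10(1+p)S_{\rm in}}+6\sum_{t\in\mathcal O,\,t\ge2^i}\|g_t\|.$$
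Add these bounds, using $2\sqrt2+3\sqrt{10}<13$ and $i+1\le2+\log_2(1+p)$. ∎

### B.3 Proof of Theorem 5

Keep the notation $S$ and $S_{\rm in}$, and let $N=\sum_{t\in\mathcal O}\|g_t\|$. We have $|z_t|\le\|g_t\|$ and
$$\sum_t\langle g_t,w_t-v_t\rangle=\sum_tz_t(y_t-M)+M\sum_t\langle g_t,x_t-v_t/M\rangle.$$
Apply Propositions 3 and 4 with $p=P/M$, and put $b=M(6\sqrt\Lambda+7J)$. Since $\epsilon\le M$, the right side is at most
$$13B\sqrt{S_{\rm in}}+6MN+b\sqrt S+6M\Lambda(\bar g+\gamma)+\psi(M)+\psi^*\big((\bar g-\gamma)_+\big).$$
From $S\le S_{\rm in}+\bar gN$, we get
$$b\sqrt S\le b\sqrt{S_{\rm in}}+MN+\frac{b^2}{4M}\bar g.$$
The inequality $J\le3\sqrt{1+P/M}$ gives $b\le27B$. Also $b^2/(4M)+6M\Lambda\le M(24\Lambda+24.5J^2)\le\rho$. This proves (3).

On round $t$ there are $\lfloor\log_2t\rfloor+1$ levels, and each costs $O(d)$ operations. ∎

### B.4 Proof of Corollary 6

For $r\le57M$, we have $\Gamma(r)\le G+L'r$ with $L'=L(57M)^{\nu-1}$. Apply (4) with $(G,L')$ and $\Delta\le GMT$. This gives the leading term, and $L'\epsilon^2=O_\nu(L\rho^{\nu+1})$.

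To bound $\mathcal E$, note that
$$(\rho+r)\Gamma(5\rho+5r)\le G(\rho+r)+10^\nu L(\rho^{\nu+1}+r^{\nu+1}).$$
Therefore
$$\mathcal E\le(G+\gamma)\rho+10^\nu L\rho^{\nu+1}+\psi(M)+\sup_{r\ge0}\big\{(G-\gamma)r+10^\nu Lr^{\nu+1}-\psi(r)\big\}.$$

- In case (a), the supremum is $0$ and $\psi(M)\le10^\nu L\rho^{\nu+1}$.
- In case (b), it is at most $\sup_{r\ge0}\{Gr-r^3/2\}+\sup_{r\ge0}\{10Lr^2-r^3/2\}=O(G^{3/2}+L^3)$.
- In case (c), dropping $-\gamma r$ leaves a finite quantity that depends only on $G$, $L$ and $\nu$. ∎

### B.5 Proofs of Remarks 1 and 2

**Remark 1.** Optimizing $r$ in Lemma 1 gives $\|g_t\|\le H_t+\sqrt{2LD_t(u_t)}$. Let $X=\sum_tD_t(u_t)$. Use (2) with $\theta=0$, (3) with $\mathcal O=\emptyset$, and (7). The regret is at most
$$40B\sqrt{\textstyle\sum_tH_t^2}+40B\sqrt{2LX}-\tfrac34X+\mathcal E.$$
The two terms involving $X$ sum to at most $1100LB^2$. ∎

**Remark 2.** We use the constraint reduction of Cutkosky (2020). Play the projection $\hat w_t$ of $w_t$ onto the feasible set, and observe $g_t\in\partial f_t(\hat w_t)$. Let $n_t$ be the unit vector along $w_t-\hat w_t$, or $0$ if the two points coincide. Give Algorithm 3 the vector $\tilde g_t=g_t+(-\langle g_t,n_t\rangle)_+n_t$.

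Then $\|\tilde g_t\|\le\|g_t\|$ and $\langle\tilde g_t,n_t\rangle\ge0$. Every feasible $v$ satisfies $\langle n_t,\hat w_t-v\rangle\ge0$. Hence $\langle g_t,\hat w_t-v\rangle\le\langle\tilde g_t,w_t-v\rangle$.

The right side of (3) is nondecreasing in each gradient norm, so (3) holds for $\hat w_t$ against feasible sequences. The proof of Theorem 2 applies (3) only to $(1-\theta)u_t$ and $0$, which are feasible. ∎

## Appendix C: Proofs for Section 4

### C.1 Proof of Theorem 7

**Upper bound.** Always playing $0$ gives regret $\Delta\le GMT$. Let $Q$ denote the second term in the minimum, and suppose $Q\le GMT$. This implies $LM^\nu(M+P)\le GMT$, and so
$$LM^\nu(M+P)\le\sqrt{LM^\nu(M+P)\cdot GMT}\le Q.$$
Apply Corollary 6(a) with $\epsilon=M$. Then $\Lambda<2$ and $\rho=O(MJ^2)$, so the leading term is $O_\nu(Q)$.

Since $J^2=O(\sqrt{1+P/M})$, we have $G\rho=O(Q)$. Since $J^{2\nu+2}=O_\nu(1+P/M)$, we have $L\rho^{\nu+1}=O_\nu(LM^\nu(M+P))=O_\nu(Q)$.

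**Lower bound.** We use only the first coordinate. Set $H=G+L(M/2)^\nu$ and $\pi=G/(G+H)\le\frac12$. For independent $\xi_t\sim\mathrm{Bernoulli}(\pi)$, let
$$f_t(w)=-Gw+\xi_t(G+H)(w-M/2)_+.$$
The slope is $-G$ for $w<M/2$. For $w\ge M/2$, all subgradients lie in $[-G,H]$. Thus (1) holds.

For every $w$, we have $\mathbb Ef_t(w)=-G\min\{w,M/2\}\ge-GM/2$. Since $\xi_t$ is independent of $w_t$, the learner's expected total loss is at least $-GMT/2$.

Let $K=\min\{T,1+\lfloor P/M\rfloor\}$. Divide the rounds into $K$ consecutive blocks, each of length at least $T/(2K)$. On each block, the comparator takes the better of $M/2$ and $M$. Its path length is at most $(K-1)M/2\le P$.

We have $f_t(M/2)=-GM/2$ and $f_t(M)-f_t(M/2)=\frac M2(G+H)(\xi_t-\pi)$. Let $Z$ be the sum of $\xi_t-\pi$ over a block. That block contributes expected regret at least
$$\tfrac M2(G+H)\,\mathbb E(-Z)_+=\tfrac M4(G+H)\,\mathbb E|Z|.$$
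The variance $v=\mathbb EZ^2$ is at least $T\pi/(4K)$, and $\mathbb EZ^4\le v+3v^2$. By Hölder's inequality,
$$\mathbb E|Z|\ge\frac{v^{3/2}}{(\mathbb EZ^4)^{1/2}}\ge\frac12\min\{v,\sqrt v\}.$$
Summing over the blocks gives
$$\mathcal R\ge\frac M8\min\Big\{\frac{GT}4,\ \frac12\sqrt{G(G+H)KT}\Big\}.$$
If $K=T$, the first term is the smaller one. Otherwise $K\ge(1+P/M)/2$. In both cases,
$$\mathcal R\ge\tfrac1{32}\min\Big\{GMT,\sqrt{GH(M^2+MP)T}\Big\}.$$
Finally, $H\ge2^{-\nu}(G+LM^\nu)$. ∎

### C.2 Proof of Theorem 8

Let $\delta=\min\{G,\frac{LM}{12}\sqrt{K/T}\}$. For independent uniform signs $\sigma_t$, play
$$g_t=-\delta+\sigma_tL|w_t|.$$
This sequence is legal. Put $m=\mathbb E\sum_t|w_t|$. Then $\mathbb E\sum_tg_tw_t\ge-\delta m$ and $\mathbb E\sum_tg_t=-\delta T$.

**The static guarantee forces large plays.** Taking expectations in that guarantee gives $-\delta m+\delta Tu\le R(u)$ for every $u\ge0$. Thus
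$$\delta m\ge\sup_{u\ge0}\{\delta Tu-R(u)\}. \tag{14}$$

**A moving comparator profits from large plays.** Divide the rounds into $K$ consecutive blocks of length at most $2T/K$. Fix a block of length $n$. Let $X_j$ be the sum of $\sigma_tL|w_t|$ over its first $j$ rounds. This is a martingale with $X_0=0$.

Let $Y=\max_{0\le i\le j\le n}(X_i-X_j)$. Then $-\min_jX_j\le Y$ and $\max_jX_j\le Y+X_n$, so $\mathbb E\max_j|X_j|\le2\,\mathbb EY$. By Lemma 11 and Cauchy–Schwarz,
$$\mathbb EY\ge\frac L{2\sqrt3}\,\mathbb E\sqrt{\sum_{t\in\text{block}}w_t^2}\ge\frac L6\sqrt{\frac KT}\ \mathbb E\sum_{t\in\text{block}}|w_t|.$$

Take a pair $(i,j)$ attaining $Y$. Set $u_t=M$ on rounds $i+1,\dots,j$ of the block, and $u_t=0$ on its other rounds. Then
$$-\sum_{t\in\text{block}}g_tu_t=\delta M(j-i)+MY\ge MY.$$
Over all blocks, the path length is at most $2MK$, and
$$\mathbb E\sum_tg_t(w_t-u_t)\ge-\delta m+\frac{ML}6\sqrt{\frac KT}\,m\ge\delta m.$$
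Some choice of signs attains at least this expectation. Now apply (14). ∎

### C.3 Proof of Proposition 9

Let $g_t'=g_t+\lambda w_t$ and $W=\sum_t\|w_t\|^2$. Since $\lambda\le L$, we have $\|g_t'\|\le G+2L\|w_t\|$. Hence
$$\sqrt{\textstyle\sum_t\|g_t'\|^2}\le G\sqrt T+2L\sqrt W,\qquad \max_t\|g'_t\|\le G+2L\sqrt W.$$
For $x\ge0$, we have $\psi^*(x)=\lambda x^2/(16L^2)$. The last term of (3) is therefore at most $\lambda W/4$. Also
$$\langle g_t,w_t-u_t\rangle\le\langle g'_t,w_t-u_t\rangle-\tfrac\lambda2\|w_t\|^2+\tfrac\lambda2M^2.$$
Applying (3) to $g'_{1:T}$ with $\mathcal O=\emptyset$ gives
$$\sum_t\langle g_t,w_t-u_t\rangle\le40BG\sqrt T+2G\rho+\frac{aM^2}2+\frac{4L^2M^2}\lambda+(80B+2\rho)L\sqrt W-\frac{\lambda W}4.$$
The last two terms sum to at most $(80B+2\rho)^2L^2/\lambda$. The claim follows from $B^2=M^2\Lambda+MP$, $\rho=\tilde O(M)$ and $L^2/\lambda=L^2T/a\le a$. ∎

## Appendix D: Supporting Lemmas

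**Lemma 10.** *Start $\mathrm{GD}(K)$ on round $\tau$, and let $\tau\le\sigma\le T$. For every $v_{\sigma:T}$ in the unit ball with path length at most $p$, and every set of rounds $\mathcal O$,*
$$\sum_{t=\sigma}^T\langle g_t,x_t-v_t\rangle\le\frac{2+2p+K}K\Bigg(\sqrt{5K\sum_{t\notin\mathcal O}\|g_t\|^2}+2\sum_{t\in\mathcal O}\|g_t\|\Bigg),$$
*where the sums on the right range over $\tau\le t\le T$.*

**Proof.** The definition of $\delta_t$ gives $0\le\delta_t\le2\|g_t\|$ and $\lambda_t\delta_t\le\|g_t\|^2/2$. First-order optimality of $x_{t+1}$ gives
$$\langle g_t,x_t-v_t\rangle\le\delta_t+\frac{\lambda_t}2\big(\|v_t-x_t\|^2-\|v_t-x_{t+1}\|^2\big).$$
Set $v_{T+1}=v_T$ and $d_t=\|v_t-x_t\|^2\in[0,4]$. Then $d_{t+1}-\|v_t-x_{t+1}\|^2\le4\|v_{t+1}-v_t\|$. Since $\lambda_t$ is nondecreasing, summation by parts gives $\sum_{t=\sigma}^T\frac{\lambda_t}2(d_t-d_{t+1})\le2\lambda_T$. Also $\sum_{t=\tau}^T\delta_t=K\lambda_{T+1}$. The regret is therefore at most $(2+2p+K)\lambda_{T+1}$.

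It remains to bound $K\lambda_{T+1}$. Rounds in $\mathcal O$ contribute at most $2\sum_{t\in\mathcal O}\|g_t\|$. For the other rounds, let $\mu_t=\sum_{\tau\le s<t,\,s\notin\mathcal O}\delta_s$, so that $\mu_t\le K\lambda_t$. If $t\notin\mathcal O$, then
$$\mu_{t+1}^2-\mu_t^2\le2K\lambda_t\delta_t+\delta_t^2\le(K+4)\|g_t\|^2\le5K\|g_t\|^2.$$
Summing over these rounds completes the proof. ∎

**Lemma 11 (Davis's inequality, with the constant of Burkholder, 2002).** *Every real martingale $X_0=0,X_1,\dots,X_n$ satisfies*
$$\mathbb E\sqrt{\sum_{j=1}^n(X_j-X_{j-1})^2}\le\sqrt3\ \mathbb E\max_{j\le n}|X_j|.$$
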